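# Ranking Imputations without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation methods are benchmarked by the energy distance between the imputed and the complete data. A practitioner cannot compute this distance and uses an imputation score instead. Propriety of the score puts the ideal imputation first, but does not order the imperfect imputations that are actually on offer. We construct a score that estimates the benchmark itself, simultaneously for all completions of the data, without masking and without complete rows. Suppose that each entry is missing with probability at most $p$, given the data and the rest of the pattern, and put $\gamma=\min\{1,(1-p)/p\}$. With $n$ rows and $d$ columns, the error is of order $\{\log(nd)/n\}^{\gamma/2}$, up to powers of $\log n$. This holds under non-monotone missingness at random (MAR) when the mechanism is known or estimated accurately enough. Under missingness completely at random it holds with no model for the patterns. The exponent is optimal, so the parametric rate is attainable, up to logarithms, exactly when $p\le 1/2$. The construction rests on a system of bounded, signed weights for general MAR mechanisms. These weights also give a dimension-free inequality: under any such mechanism, known or not, a distribution that fits the observed data is close to the truth in energy distance and in its joint distribution function.

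**Keywords:** Ranking, energy distance, non-monotone missingness, random projections, population recovery.

## 1. Introduction

A table with many columns rarely has a complete row. If one entry in ten is lost independently, a row of length 200 survives intact with probability below $10^{-9}$. Such tables are routinely imputed, and the analyst has to decide which of several completed tables to keep.

When the complete data are available, one can compare their distribution with that of each completed table. The energy distance (Székely and Rizzo, 2013) is recommended for this purpose by Näf et al. (2024) and is used in the benchmark study of Grzesiak et al. (2025). For the case where the complete data are unavailable, Näf et al. (2023) introduced Imputation Scores (I-Scores). They asked for a score that targets the complete-data distribution, masks no further entries, and remains usable when no row is complete. Their density ratio (DR) I-Score compares imputed and observed values on random projections. It is proper, meaning that the true distribution has the highest population score, under missingness completely at random (MCAR) and under a strengthened form of missingness at random (MAR). Näf et al. (2025) clarify the latter condition and give a second score, which is proper under MAR and a different additional assumption.

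Propriety leaves three questions open. First, all candidates are imperfect, and a proper score need not order them as the benchmark would. Second, the candidates are trained on the table used to score them, so they can overfit the score. Third, a population statement does not say how many rows are needed. Available nonparametric guarantees under general MAR depend on a lower bound for the probability of a complete row (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026), and this probability is typically exponentially small in $d$.

We answer the three questions together, assuming that each *entry*, rather than each row, has a fair chance of being observed. Our main result, Theorem 4.2, gives a score that equals minus the benchmark, up to an additive constant and an error that is small uniformly over all imputations. The data distribution is arbitrary on a bounded set, and $d$ may be almost exponential in $n$. Under MAR the score uses an estimate of the mechanism. Under MCAR it needs none. Theorem 7.1 shows that the exponent of the rate cannot be improved. Theorem 4.1 replaces complete-case positivity in the comparison of observed-data and complete-data distances. It leads to a selection rule for imputation models with explicit densities that uses no information about the MAR mechanism.

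For independent erasures of binary data, the exponent $\gamma$ and the threshold $1/2$ are known from *population recovery* (Polyanskiy et al., 2017), and we use analytic ideas from that work. There are two main new steps. One is an identity showing that no MAR mechanism in our class is harder than independent erasure. The other is a uniform bound over all imputations in which the dimension enters only logarithmically.

Section 2 fixes notation and Section 3 gives an example. Section 4 contains the identity, the score and the upper bounds. Section 5 discusses computation, Section 6 related work, and Section 7 the lower bound. Section 8 lists limitations. All proofs are in the Appendix.

## 2. Notation

Let $[d]=\{1,\dots,d\}$. All complete and imputed rows lie in a known Borel subset $\mathcal X$ of a product $\prod_{j\in[d]}\mathcal X_j$ of Polish spaces, so columns may be continuous or categorical. The complete row $X^*$ has law $P^*$, and $O\subseteq[d]$ is the set of its observed coordinates. We see $n\ge3$ independent copies of $(O,X^*_O)$. The mechanism is
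$$g_A(x)=\mathbb P(O=A\mid X^*=x),\qquad A\subseteq[d],\ x\in\mathcal X .$$
It is MAR if each $g_A(x)$ is a measurable function of $x_A$ alone, and MCAR if it does not depend on $x$. For a law $Q$ on $\mathcal X$, let $Q^g$ be the law of $(O,X^*_O)$ when $X^*\sim Q$. The observed-data law is $P=(P^*)^g$.

Fix $p\in(0,1)$ and put
$$q=1-p,\qquad r=p/q,\qquad \gamma=\min\{1,1/r\}.$$
The constants $c,C>0$ depend only on $p$ and may change from line to line. We write $\mathrm{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$, and $\mathrm{Hel}$ for the $L^2$ distance between square roots of densities.

**Assumption 2.1.** The mechanism is MAR, and
$$g_{A\setminus\{j\}}(x)\le r\,g_A(x)\qquad\text{for all }x\in\mathcal X,\ A\subseteq[d],\ j\in A. \tag{2.1}$$

Condition (2.1) says that entry $j$ is missing with probability at most $p$, given $X^*$ and the status of all other entries. The missingness indicators may be dependent, and no column needs to be always observed. Columns that are always missing together can be treated as one coordinate.

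A *product kernel* is a function $k(x,z)=\prod_jk_j(x_j,z_j)$, where each $k_j$ is continuous with values in $[0,1]$, equals one on the diagonal, and has a positive semidefinite pointwise square root. Examples are $e^{-t|x_j-z_j|^2}$, $e^{-t|x_j-z_j|}$ and, for a categorical column, $\mathbb 1\{x_j=z_j\}$. Put $\kappa(k)=\sup_{x,z\in\mathcal X}\{1-k(x,z)\}$.

Given a measurable family $(k^t)$ of product kernels and a $\sigma$-finite measure $\Lambda$, let
$$\rho(x,z)=\int\{1-k^t(x,z)\}\,\Lambda(dt),\qquad R=\int\kappa(k^t)\,\Lambda(dt),$$
and assume $R<\infty$. Write $\langle H,Q\rangle=\iint\rho\,dH\,dQ$. The benchmark is
$$D(H,Q)=2\langle H,Q\rangle-\langle H,H\rangle-\langle Q,Q\rangle .$$
A single kernel gives the squared maximum mean discrepancy, with $R\le1$. The formula
$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})\,t^{-3/2}\,dt \tag{2.2}$$
shows that $\rho(x,z)=\|x-z\|_2$ is also covered. In that case $D$ is the energy distance and $R$ is the diameter of $\mathcal X$. We identify a completed table with the empirical law $H$ of its rows.

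## 3. Motivating Example

Take 200 columns with values in $[0,1]$ and an arbitrary joint law, and group them into 100 pairs. Let $\alpha(u)=(2+3u)/20$. Given the data, the pairs are masked independently. A pair $(u,u')$ shows only its first entry with probability $\alpha(u)$, only its second with probability $\alpha(u')$, and both otherwise.

Assumption 2.1 holds with $p=1/3$. A row is complete with probability at most $0.8^{100}<10^{-9}$, so weighting the complete cases is hopeless. Projecting does not solve the problem, because the mechanism on a projection that splits a pair is in general not MAR.

Suppose we want the probability of a box $\prod_j I_j$. Let $U$ be the set of observed coordinates of a row that fall outside their intervals, and give the row the weight
$$(-1)^{|U|}\,g_{O\setminus U}(X^*)/g_O(X^*).$$
By MAR, this weight can be computed from the observed entries. By (2.1), it lies in $[-1,1]$.

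The weight factorizes over the pairs. A pair with no violation contributes $1$, and a pair with two violations contributes $0$. If only $u$ violates, the factor is $1$ when $u$ is hidden, $0$ when $u'$ is hidden, and $-\alpha(u')/\{1-\alpha(u)-\alpha(u')\}$ when both are seen. Its mean is $\alpha(u')-\alpha(u')=0$. Rows that display a violation thus cancel the rows that hide it. The average weight is unbiased for the 200-dimensional probability, with variance at most $1/n$.

## 4. Scores without Complete Cases

### 4.1 A Weighting Identity

The cancellation in the example needs no product structure. For a complex sequence $v=(v_m)_{m\ge0}$, define
$$w^v(U)=v_{|U|}\,r^{-|U|}\,\frac{g_{O\setminus U}(X^*)}{g_O(X^*)}\quad(U\subseteq O),\qquad b_\ell(v)=\sum_{m=0}^\ell\binom\ell m q^mp^{\ell-m}v_m. \tag{4.1}$$

**Proposition 4.1.** *Under Assumption 2.1, $w^v$ is a function of the observed row and $|w^v(U)|\le|v_{|U|}|$. For every $x\in\mathcal X$ and $T\subseteq[d]$,*
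$$\mathbb E\{w^v(T\cap O)\mid X^*=x\}=\pi_T(x)\,b_{|T|}(v), \tag{4.2}$$
*where $\pi_T(x)=p^{-|T|}\,\mathbb P(O\cap T=\emptyset\mid X^*=x)$ lies in $[0,1]$ and $\pi_\emptyset=1$.*

Think of $T$ as the set of all violations, seen or unseen. We want an estimate of $\mathbb 1\{T=\emptyset\}$, so we take $v_0=1$ and regard the value of (4.2) for $T\neq\emptyset$ as bias. Independent erasure at rate $p$ has $\pi_T=1$. Every other mechanism can only shrink this bias, and the bound on the weights stays the same.

The choice $v_m=(-r)^m$ has no bias, but is bounded only if $p\le1/2$. The next lemma trades bias against size for every $p$.

**Lemma 4.1.** *For each $\lambda\ge3$ there are numbers $1\le K\le C\lambda^2$ and $1\le B\le C\lambda e^{\lambda(1/\gamma-1)}$ and an explicit real sequence $v$ such that*
$$v_0=1,\qquad |v_m|\le B,\qquad v_m=0\ \ (m>K),\qquad |b_\ell(v)|\le3e^{-\lambda}\ \ (\ell\ge1).$$
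*If $p<1/2$, one can take $B=1$ and $K\le C\lambda$.*

### 4.2 From the Observed to the Complete Data

**Theorem 4.1.** *Let Assumption 2.1 hold and let $Q,Q'$ be laws on $\mathcal X$. If $f(x)=\prod_jf_j(x_j)$ with measurable $f_j:\mathcal X_j\to[0,1]$, then*
$$\Big|\int f\,d(Q-Q')\Big|\le4\sup_{\mathcal X}(1-f)\cdot\mathrm{TV}(Q^g,Q'^g)^\gamma. \tag{4.3}$$
*In particular, the probabilities that $Q$ and $Q'$ give to any box differ by at most $4\,\mathrm{TV}(Q^g,Q'^g)^\gamma$, and*
$$D(Q,Q')\le8R\,\mathrm{TV}(Q^g,Q'^g)^\gamma .$$

Neither $d$ nor the probability of a complete row appears. No such bound holds for the total variation or Kullback–Leibler distance between $Q$ and $Q'$. Indeed, the uniform laws on binary vectors of even and of odd parity are mutually singular, while under independent erasure their observed laws are at distance $q^d$.

Under MAR the mechanism cancels from likelihood ratios, so Theorem 4.1 can be used without knowing $g$. Let $Q_1,\dots,Q_N$ be joint models that are fixed or fitted on independent data. Suppose that they and $P^*$ have densities with respect to a $\sigma$-finite product measure, and let $\varphi_{a,A}$ be the marginal density of $Q_a$ on $A$. With $0/0=0$, choose $\hat a$ to minimize
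$$\max_{b}\ \frac1n\sum_{i=1}^n\frac{\varphi_{b,O_i}-\varphi_{a,O_i}}{\varphi_{b,O_i}+\varphi_{a,O_i}}\big(X^*_{i,O_i}\big). \tag{4.4}$$
Let $H_a$ be the law of a new row after its missing entries are drawn from the conditional distributions of $Q_a$.

**Corollary 4.1.** *For every mechanism satisfying Assumption 2.1,*
$$\mathbb E\,D(H_{\hat a},P^*)\le CR\Big\{\min_a\mathrm{Hel}(Q_a,P^*)+\sqrt{\log(2N)/n}\Big\}^\gamma .$$

### 4.3 The Signed Projection I-Score

Most imputation methods return only a completed table. To score these, we give each row $i$ a real function $w_i$ on the subsets of $O_i$ such that
$$w_i(\emptyset)=1,\qquad|w_i(U)|\le B,\qquad w_i(U)=0\ \text{ for }|U|>K. \tag{4.5}$$
For a product kernel $k$ and $z\in\mathcal X$, put
$$\hat k_i(z)=\sum_{U\subseteq O_i}w_i(U)\prod_{j\in U}\{1-k_j(X^*_{ij},z_j)\}\prod_{j\in O_i\setminus U}k_j(X^*_{ij},z_j). \tag{4.6}$$
This is an average over random projections $O_i\setminus U$, in which each observed coordinate is kept with probability equal to its similarity to $z$.

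**Definition 4.1 (Signed Projection I-Score).** The score of a law $H$ on $\mathcal X$ is
$$\hat S(H)=\langle H,H\rangle-2\int\hat\rho\,dH,\qquad \hat\rho(z)=\frac1n\sum_{i=1}^n\int\{1-\hat k^t_i(z)\}\,\Lambda(dt).$$

Take $v,B,K$ from Lemma 4.1. We consider three ways to obtain the weights, each with an error level $\eta$.

**(a) MAR with estimated odds.** Write $g_{A\setminus\{j\}}=\theta_{A,j}\,g_A$, where $\theta_{A,j}(x_A)\in[0,r]$. For $U=\{j_1<\dots<j_m\}$,
$$w^v(U)=v_m\prod_{l=1}^m\big(\theta_{O\setminus\{j_1,\dots,j_{l-1}\},\,j_l}/r\big). \tag{4.7}$$
Insert estimates $\hat\theta\in[0,r]$, which may use the same data, with $\mathbb E\sup_{A,j,x}|\hat\theta_{A,j}-\theta_{A,j}|\le\eta$. A known mechanism has $\eta=0$.

**(b) MAR with a working mechanism.** Use (4.1) with a mechanism $\tilde g$ that satisfies Assumption 2.1, is independent of the sample, and has $\mathbb E\int\mathrm{TV}\{g(x),\tilde g(x)\}\,P^*(dx)\le\eta$. If $\tilde g_{O_i}(X_i^*)=0$, put $w_i(U)=\mathbb 1\{U=\emptyset\}$.

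**(c) MCAR with no model.** Assume MCAR and put $\eta=0$. Using only the patterns $O_1,\dots,O_n$, choose weights subject to (4.5) that minimize
$$\Delta(w)=\max_{T\ne\emptyset}\Big|\frac1n\sum_{i=1}^nw_i(T\cap O_i)\Big|. \tag{4.8}$$

**Theorem 4.2.** *Let Assumption 2.1 hold. Put $\varepsilon=\sqrt{\log(nd)/n}+\eta$ and $\lambda=\max\{3,\gamma\log(1/\varepsilon)\}$. In each of the cases (a), (b) and (c), and for every $P^*$,*
$$\mathbb E\,\sup_H\big|\hat S(H)+D(H,P^*)+\langle P^*,P^*\rangle\big|\le CR(\log n)^3\varepsilon^\gamma, \tag{4.9}$$
*where the supremum is over all laws on $\mathcal X$. If $p<1/2$ and $\eta=0$, the right side can be replaced by $CR\sqrt{\log n\,\log(nd)/n}$. Both bounds also hold with $P^*$ replaced by the empirical law $P^*_n$ of the unobserved complete rows.*

The term $\langle P^*,P^*\rangle$ does not depend on $H$, so differences of scores estimate differences of the benchmark. Since the supremum is inside the expectation, we obtain the following at once.

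**Corollary 4.2.** *Let $H_1,\dots,H_N$ be completed tables produced in any way from the same data, and let $\hat H$ be one with the highest score. Under the conditions of Theorem 4.2,*
$$\mathbb E\Big\{D(\hat H,P^*)-\min_aD(H_a,P^*)\Big\}\le CR(\log n)^3\varepsilon^\gamma ,$$
*and likewise with $P_n^*$ in place of $P^*$.*

The bound does not depend on $N$, and no candidate has to be good. It also covers a method designed to maximize $\hat S$.

## 5. Practical Aspects

Suppose the entries are missing independently, with column rates $p_j\le p$. Then $\theta_{A,j}=\theta_j=p_j/(1-p_j)$. By Hoeffding's inequality, the column frequencies, truncated at $p$, give case (a) with $\eta\le C\sqrt{\log(2d)/n}$. Formula (4.6) becomes $\sum_mv_me_m$, where $e_m$ is the coefficient of $y^m$ in
$$\prod_{j\in O_i}\big\{k_j+y(1-k_j)\hat\theta_j/r\big\}.$$
This takes $O(dK)$ operations. For general odds, (4.6) can be evaluated by simulating $U$, and each draw is bounded by $B$. For the energy distance, the remaining integral over $t$ is one-dimensional.

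Problem (4.8) is a linear program. The proof shows that it is enough to include the sets with $|T|\le C(K+\log n)$, so the program has size at most $n(d+1)^{C\log^2n}$. The quantity $\Delta(w)$ is observable, and $R\,\Delta(w)$ bounds the bias of $\hat\rho$ given the patterns under any MCAR mechanism; see (A.5).

## 6. Further Related Work

Beyond the two I-Scores discussed above, Yang et al. (2025) characterize the imputations selected by masking criteria. Basteri et al. (2026) control a Kullback–Leibler risk on the observed marginals under MCAR. Under Assumption 2.1, Theorem 4.1 and Pinsker's inequality turn such a bound into a dimension-free statement about the joint law.

Inverse probability weighting for non-monotone MAR is built on the complete cases (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018). The closest MAR counterpart of Theorem 4.1 is the inequality $c_0\,\mathrm{Hel}^2(Q,Q')\le\mathrm{Hel}^2(Q^g,Q'^g)$, where $c_0=\inf_x g_{[d]}(x)$ (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026, Proposition 4.1). It controls a stronger distance, at the cost of the factor $c_0$.

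Lossy population recovery estimates the point probabilities of a law on $\{0,1\}^d$ under independent erasures. Dvir et al. (2012) noticed that the unbiased estimator is bounded for $p\le1/2$, and Moitra and Saks (2013) treated all $p<1$ by complex analysis. Polyanskiy et al. (2017) found the sharp exponent; De et al. (2017) obtained related results independently. For independent erasures and point probabilities, (4.3) is essentially Proposition 9 of Polyanskiy et al. (2017). Our three-lines argument and the analytic construction behind our lower bound follow their approach. Proposition 4.1 is what makes these tools applicable when the erasures depend on each other and on the data.

Three further ideas are borrowed. Rule (4.4) is a $\rho$-estimator in the style of Baraud et al. (2017), with the test statistic of Suresh (2021). Program (4.8) is in the spirit of balancing weights (Zubizarreta, 2015). The matrices in the proof of Lemma A.1 resemble the classical shadows of Huang et al. (2020).

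## 7. Optimality

For $p\le1/2$, the rate $n^{-1/2}$ in (4.9) cannot be improved. On $\mathcal X=\{0,1\}$ the energy distance satisfies $D(\delta_0,P^*)-D(\delta_1,P^*)=4P^*\{1\}-2$, so the problem contains the estimation of a Bernoulli mean.

For $p>1/2$, the slower rate is unavoidable even when the mechanism is known and there are only two candidates.

**Theorem 7.1.** *Let $p>1/2$, $n\ge n_0(p)$ and $d\ge n^3$. Let all entries be missing independently with probability $p$, and let $D$ be the energy distance. Let $\hat H_+$ and $\hat H_-$ be the tables obtained by imputing the first column with $+1$ and with $-1$, respectively, and all other columns with $0$. There is a set $\mathcal X\subset\mathbb R^d$ of diameter $R$, closed under both imputations, such that every rule $\hat a\in\{+,-\}$ based on the observed data satisfies*
$$\sup_{P^*}\ \mathbb E\Big\{D(\hat H_{\hat a},P^*)-\min_{a}D(\hat H_a,P^*)\Big\}\ge\frac{cR\,n^{-\gamma/2}}{(\log n)^6}.$$

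The rule may be randomized, so the bound also covers procedures that mask entries and impute again. For $d$ polynomial in $n$ it matches Corollary 4.2 up to powers of $\log n$.

## 8. Discussion

The benchmark ranking of imputations can be recovered from a table in which no row is complete. The worst-case difficulty is governed by the chance of losing a single entry, and it changes at one half.

The results have limits.

- Under MAR, Theorem 4.2 needs an estimate of the mechanism. Without some information on the mechanism or the data law, even a mean cannot be estimated uniformly consistently (Robins and Ritov, 1997). Corollary 4.1 avoids this requirement, but needs explicit densities and one good candidate.
- Condition (2.1) excludes rules under which the loss of one coordinate forces the loss of another, such as monotone dropout.
- The benchmark concerns the law of a completed row, and our error is additive on the scale $R$. Candidates that differ by less than this error need not be ordered correctly.
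- We have not optimized the logarithms, found a polynomial-time method for case (c), or carried out a numerical study.

## Appendix: Proofs

### A.1 Proof of Proposition 4.1

By MAR, both $g_O$ and $g_{O\setminus U}$ are functions of $X^*_O$. Iterating (2.1) gives
$$g_{A\setminus U}\le r^{|U|}g_A\qquad(U\subseteq A), \tag{A.1}$$
which proves the bound on $w^v$.

The left side of (4.2) is the sum of $v_{|A\cap T|}r^{-|A\cap T|}g_{A\setminus T}(x)$ over the sets $A$ with $g_A(x)>0$. By (A.1), the terms with $g_A(x)=0$ vanish and may be included. Write $A=V\cup U$ with $V\cap T=\emptyset$ and $U\subseteq T$. The sum becomes
$$\sum_{V:\,V\cap T=\emptyset}g_V(x)\cdot\sum_{U\subseteq T}v_{|U|}r^{-|U|}=\mathbb P(O\cap T=\emptyset\mid X^*=x)\;p^{-|T|}\,b_{|T|}(v).$$
Finally, (A.1) and $1+1/r=1/p$ give
$$1=\sum_V\sum_Ug_{V\cup U}(x)\ge\sum_Vg_V(x)(1+1/r)^{|T|}=\pi_T(x).\qquad\square$$

### A.2 Proof of Lemma 4.1

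Each $b_\ell(v)$ is an average of the $v_m$. Setting to zero the terms with $m>K$ therefore changes it by at most $\sup_{m>K}|v_m|$. If $r<1$, the sequence $(-r)^m$ has $b_\ell=(p-qr)^\ell=0$ for $\ell\ge1$, and it suffices to truncate at $K=\lceil\lambda/\log(1/r)\rceil$.

Let $r\ge1$, so that $1/\gamma=r$. We use a Carleman-type integral. Put $\beta=1-1/\lambda$, $a=1-2q/\lambda$ and
$$\Phi(s)=\exp\Big\{\lambda\Big(\frac{a+s}{a-s}-1\Big)\Big\}.$$
Then $\Phi(0)=1$. Since $\operatorname{Re}\frac{a+s}{a-s}=\frac{a^2-|s|^2}{|a-s|^2}$, we have $|\Phi|\le e^{-\lambda}$ on the unit circle.

Let $\Gamma$ be the circle $|s-p|=q\beta$. Its real diameter runs from $s_0=p-q+q/\lambda\ge q/\lambda$ to $1-q/\lambda$. Thus $\Gamma$ lies inside the unit disc, encloses $a$, and does not enclose $0$. Put
$$r'=\frac{a+s_0}{a-s_0}=\frac{2p-q/\lambda}{2q-3q/\lambda}\le r(1+3/\lambda).$$
The set where $\operatorname{Re}\frac{a+s}{a-s}>r'$ is the open disc with diameter $(s_0,a)$, which lies inside $\Gamma$. Hence $|\Phi|\le e^{3r+\lambda(r-1)}$ on $\Gamma$.

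Define
$$\tilde v_m=-\frac1{2\pi i}\oint_\Gamma\Big(\frac{s-p}q\Big)^m\Phi(s)\,\frac{ds}s .$$
These numbers are real by symmetry. Since $|s|\ge q/\lambda$ on $\Gamma$,
$$|\tilde v_m|\le\lambda\,e^{3r+\lambda(r-1)}e^{-m/\lambda}.$$
The binomial theorem and the residue at $0$ give
$$b_\ell(\tilde v)=-\frac1{2\pi i}\oint_\Gamma s^{\ell-1}\Phi(s)\,ds=\mathbb 1\{\ell=0\}-\frac1{2\pi i}\oint_{|s|=1}s^{\ell-1}\Phi(s)\,ds .$$
So $|b_\ell(\tilde v)-\mathbb 1\{\ell=0\}|\le e^{-\lambda}$. Truncate at $K=\lceil\lambda(r\lambda+3r+\log\lambda)\rceil$, beyond which $|\tilde v_m|\le e^{-\lambda}$, and divide by $\tilde v_0=b_0(\tilde v)>2/3$. $\square$

### A.3 Proof of Theorem 4.1

Put $\kappa=\sup_{\mathcal X}(1-f)$ and $\tau=\mathrm{TV}(Q^g,Q'^g)$. Given $x$, let $T$ contain each $j$ independently with probability $1-f_j(x_j)$, independently of $O$. Then $\mathbb P(T\ne\emptyset)=1-f(x)\le\kappa$. Consider the polynomial
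$$F(s)=\int\mathbb E_T\big\{1-\pi_T(x)s^{|T|}\big\}\,(Q-Q')(dx).$$
We have $F(0)=-\int f\,d(Q-Q')$. The term in braces vanishes for $T=\emptyset$ and has modulus at most $2$ when $|s|\le1$. Thus $|F|\le4\kappa$ on the closed unit disc.

Now let $s=p+q\zeta$ with $|\zeta|\le1$, and take $v_m=\zeta^m$, so that $b_\ell(v)=s^\ell$. The law of $T\cap O$ depends only on the observed row. Proposition 4.1 therefore gives
$$F(s)=\int\mathbb E_T\{1-w^v(T\cap O)\}\,d(Q^g-Q'^g).$$
The integrand has modulus at most $2\kappa$. Hence $|F|\le4\kappa\tau$ on the disc $|s-p|\le q$.

If $p\le1/2$, this disc contains $0$ and (4.3) follows. Otherwise substitute $s=(\omega-1)/(\omega+1)$. The strip $0\le\operatorname{Re}\omega\le r$ maps into the closed unit disc, the line $\operatorname{Re}\omega=r$ maps into the circle $|s-p|=q$, and $\omega=1$ maps to $0$. Hadamard's three-lines theorem yields $|F(0)|\le(4\kappa)^{1-1/r}(4\kappa\tau)^{1/r}$, which is (4.3).

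Applying (4.3) to $k^t(\cdot,z)$ and integrating over $t$ gives
$$\sup_z\Big|\int\rho(x,z)\,(Q-Q')(dx)\Big|\le4R\tau^\gamma. \tag{A.2}$$
Since $D(Q,Q')=-\langle Q-Q',Q-Q'\rangle$, it is at most twice the left side. $\square$

### A.4 Proof of Corollary 4.1

Let $a^*$ minimize $\mathrm{Hel}(Q_a,P^*)$, and put $h=\mathrm{Hel}(Q_{a^*}^g,P)\le\mathrm{Hel}(Q_{a^*},P^*)$. Write $\chi_{ab}=-\chi_{ba}\in[-1,1]$ for the summand in (4.4) and $\bar\chi_{ab}$ for its sample mean.

Let $\varphi_a$ and $\varphi$ be the densities of $Q_a^g$ and $P$. By MAR, $\varphi_a=g_O\varphi_{a,O}$, so $\chi_{ab}=(\varphi_b-\varphi_a)/(\varphi_b+\varphi_a)$ wherever $g_O>0$. Put $\delta_b=\int\chi_{a^*b}^2(\varphi_b+\varphi_{a^*})$. Under $Q^g_{a^*}$, the function $\chi_{a^*b}$ has mean $-\delta_b/2$ and second moment at most $\delta_b$. We have
$$|\varphi-\varphi_{a^*}|\le2\sqrt{\varphi_{a^*}}\,\big|\sqrt\varphi-\sqrt{\varphi_{a^*}}\big|+\big(\sqrt\varphi-\sqrt{\varphi_{a^*}}\big)^2 .$$
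By Cauchy–Schwarz, the mean of $\chi_{a^*b}$ under $P$ is at most $-\delta_b/2+2h\sqrt{\delta_b}+h^2\le-\delta_b/4+5h^2$, and its second moment is at most $2\delta_b+2h^2$.

Bernstein's inequality shows that, with probability at least $1-Ne^{-y}$,
$$\bar\chi_{a^*b}\le-\delta_b/8+u\quad\text{for all }b,\qquad u=6h^2+9y/n .$$
On this event the definition of $\hat a$ gives $\delta_{\hat a}/8-u\le\bar\chi_{\hat aa^*}\le\max_b\bar\chi_{a^*b}\le u$. Thus $\tau:=\mathrm{TV}(Q^g_{\hat a},P)\le h+\sqrt{\delta_{\hat a}}\le h+4\sqrt u$. Integrating the tail gives $\mathbb E\tau\le C\{h+\sqrt{\log(2N)/n}\}$.

Imputation from $Q_a$ maps $P$ to $H_a$ and, by MAR, maps $Q_a^g$ to $Q_a$. Hence $\mathrm{TV}(H_{\hat a},Q_{\hat a})\le\tau$. Together with (A.2) and $0\le\rho\le R$, this gives $D(H_{\hat a},P^*)\le2(R\tau+4R\tau^\gamma)\le10R\tau^\gamma$. Jensen's inequality completes the proof. $\square$

### A.5 A Uniform Bound

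A direct covering argument over $z$ would give an error of order $\sqrt{d/n}$. The next lemma replaces $d$ by a logarithm.

**Lemma A.1.** *Let $(X^*_i,O_i)$, $i\le n$, be i.i.d. and satisfy (2.1). Let $w_1,\dots,w_n$ satisfy (4.5), and suppose that the triples $(X_i^*,O_i,w_i)$ are conditionally independent given a $\sigma$-field $\mathcal G$. For every product kernel $k$, with $\kappa=\kappa(k)$,*
$$\mathbb E\sup_{z\in\mathcal X}\Big|\frac1n\sum_{i=1}^n\big[\hat k_i(z)-\mathbb E\{\hat k_i(z)\mid\mathcal G\}\big]\Big|\le C\kappa B\sqrt{\frac{(K+\log n)\log(nd)}n}.$$

*Proof.* Put $u_j=1-k_j$ and $u_A(x,z)=\sum_{j\in A}u_j(x_j,z_j)$. Each $k_j$ is positive semidefinite with unit diagonal, so $\sqrt{u_j}$ is a pseudometric. Consequently
$$u_A(x,z)\le2u_A(x,y)+2u_A(y,z). \tag{A.3}$$
For given $i$ and $z$, let $T$ contain each $j\in[d]$ independently with probability $u_j(X^*_{ij},z_j)$. This set involves unobserved entries and is used only in the analysis. We have $\mathbb P_T(T\neq\emptyset)\le\kappa$ and
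$$f_i(z):=1-\hat k_i(z)=\mathbb E_T\{1-w_i(T\cap O_i)\},\qquad|f_i(z)|\le2B\kappa .$$
We may therefore assume $\log(nd)\le n$. The $f_i$ are continuous and $\mathcal X$ is separable, so the suprema below are measurable. By symmetrization given $\mathcal G$, it suffices to bound $\mathbb E\sup_z|\sum_i\xi_if_i(z)|$, where the $\xi_i$ are independent random signs.

Set
$$s_1=\lceil32\log(nd)/q\rceil,\qquad s_2=\lceil32\log n/q\rceil,\qquad L_0=2(K+\log n),$$
$$L_1=2q^{-2}(4L_0+3\log n),\qquad L_2=s_2+4(L_0+L_1)/q,\qquad J=\lceil2(L_2+\log n)\rceil .$$
Then $J\le C(K+\log n)$. Say that $z$ *deceives* row $i$ if
$$u_{O_i}(X_i^*,z)\le L_0\quad\text{and}\quad u_{[d]}(X_i^*,z)>L_2 .$$

*Step 1: with probability at least $1-2/n$, no $z$ deceives $s_1$ rows.* Consider two events.

- $E_1$: for all $i\ne i'$, $\ u_{[d]}(X_i^*,X_{i'}^*)\le2q^{-2}\{u_{O_i\cap O_{i'}}(X_i^*,X_{i'}^*)+3\log n\}$.
- $E_2$: every subtable with $s_1$ rows and $s_2$ columns has more than $qs_1s_2/2$ observed entries.

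Condition on the complete data and reveal the observation indicators one at a time. By (2.1), each equals one with conditional probability at least $q$. The array thus stochastically dominates an array of independent Bernoulli$(q)$ variables. Both events are increasing, so it suffices to bound their failure probabilities in the independent case.

In that case, $1-e^{-u}\ge u/2$ on $[0,1]$ gives
$$\mathbb E\exp\{-u_{O_i\cap O_{i'}}(X_i^*,X_{i'}^*)\}\le\exp\{-q^2u_{[d]}(X_i^*,X_{i'}^*)/2\}.$$
Markov's inequality and a union bound give $\mathbb P(E_1^c)\le n^2n^{-3}$. Chernoff's bound gives $\mathbb P(E_2^c)\le n^{s_1}d^{s_2}e^{-qs_1s_2/8}\le e^{-qs_1s_2/16}\le1/n$.

On $E_1\cap E_2$, suppose that $z$ deceives a set $I$ of $s_1$ rows, and fix $i_0\in I$. For $i\in I$, inequality (A.3) gives $u_{O_i\cap O_{i_0}}(X_i^*,X_{i_0}^*)\le4L_0$. By $E_1$, $u_{[d]}(X_i^*,X_{i_0}^*)\le L_1$. Another use of (A.3) yields
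$$u_{O_i}(X^*_{i_0},z)\le2(L_0+L_1)\qquad(i\in I).$$
Let $o_j$ be the fraction of rows in $I$ in which column $j$ is observed. Averaging the last display over $I$ gives $\sum_jo_j\,u_j(X^*_{i_0j},z_j)\le2(L_0+L_1)$. By $E_2$, fewer than $s_2$ columns have $o_j\le q/2$. Since $u_j\le1$,
$$u_{[d]}(X^*_{i_0},z)\le s_2+4(L_0+L_1)/q=L_2 .$$
This contradicts the assumption that $z$ deceives row $i_0$.

*Step 2: truncation.* Let $\bar f_i(z)=\mathbb E_T[1-w_i(T\cap O_i)\mathbb 1\{|T|\le J\}]$. Then $|f_i-\bar f_i|\le B\tau_i$, where
$$\tau_i(z)=\mathbb P_T(|T|>J,\ |T\cap O_i|\le K)\le\kappa .$$
If $u_{O_i}(X_i^*,z)>L_0$, then $\kappa\ge1-e^{-L_0}\ge1/2$ and
$$\tau_i\le e^K\,\mathbb E_Te^{-|T\cap O_i|}\le e^{K-L_0/2}\le2\kappa/n .$$
If $u_{[d]}(X_i^*,z)\le L_2$, conditioning on the smallest element of $T$ gives
$$\tau_i\le\mathbb P_T(T\ne\emptyset)\,\mathbb P_T(|T|\ge J)\le\kappa\,2^{-J}e^{L_2}\le\kappa/n .$$
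All remaining rows are deceived. By Step 1,
$$\mathbb E\sup_z\sum_i|f_i(z)-\bar f_i(z)|\le B\kappa(s_1+4)\le CB\kappa\log(nd). \tag{A.4}$$

*Step 3: the $\bar f_i$ are quadratic forms.* Condition on everything except the signs. Write $\sqrt{k_j(x_j,z_j)}$ as the inner product of unit vectors $\phi_j(x_j)$ and $\phi_j(z_j)$ in a real Hilbert space. Let $V_j$ be the span of $\phi_j(X^*_{1j}),\dots,\phi_j(X^*_{nj})$. Let $\psi_j(z_j)\in V_j\oplus\mathbb R$ consist of the projection of $\phi_j(z_j)$ on $V_j$ and the length of the residual. This is a unit vector in dimension at most $n+1$, and $\psi_j(z_j)^\top\psi_j(X^*_{ij})=\sqrt{k_j(X^*_{ij},z_j)}$.

Put $\psi(z)=\bigotimes_j\psi_j(z_j)$. Let $\Pi_{ij}$ be the orthogonal projection on $\psi_j(X^*_{ij})$. Let $\Pi_{i,A}$ be the tensor product with factors $I-\Pi_{ij}$ for $j\in A$ and $\Pi_{ij}$ for $j\notin A$. For fixed $i$, the $\Pi_{i,A}$ are mutually orthogonal projections of rank at most $n^{|A|}$, and $\psi(z)^\top\Pi_{i,A}\psi(z)=\mathbb P_T(T=A)$. Hence the symmetric matrix
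$$W_i=\sum_{|A|\le J}w_i(A\cap O_i)\,\Pi_{i,A}$$
satisfies
$$\|W_i\|\le B,\qquad\operatorname{rank}W_i\le(1+nd)^J,\qquad W_i\psi(X_i^*)=\psi(X_i^*),\qquad\bar f_i(z)=\psi(z)^\top(I-W_i)\psi(z).$$

For fixed symmetric $N\times N$ matrices, $\mathbb E\|\sum_i\xi_iW_i\|\le\{2\|\sum_iW_i^2\|\log(2N)\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1). We apply this on the span of the ranges of the $W_i$, where $N\le n(1+nd)^J$, and obtain
$$\mathbb E_\xi\Big\|\sum_i\xi_iW_i\Big\|\le CB\sqrt{nJ\log(nd)} .$$

To gain the factor $\kappa$, put $y=\psi(z)-\psi(X_1^*)$ and $y_i=\psi(X_i^*)-\psi(X_1^*)$. We have $\|y\|^2=2-2\sqrt{k(X_1^*,z)}\le2\kappa$, and likewise $\|y_i\|^2\le2\kappa$. Since $I-W_i$ annihilates $\psi(X_i^*)$, we have $\bar f_i(z)=(y-y_i)^\top(I-W_i)(y-y_i)$. Therefore
$$\sup_z\Big|\sum_i\xi_i\bar f_i(z)\Big|\le2\kappa\Big\|\sum_i\xi_i(I-W_i)\Big\|+2\sqrt{2\kappa}\,\Big\|\sum_i\xi_i(I-W_i)y_i\Big\|+\Big|\sum_i\xi_i\,y_i^\top(I-W_i)y_i\Big| .$$
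The first term has mean at most $C\kappa B\sqrt{nJ\log(nd)}$. By their second moments, the other two have mean at most $C\kappa B\sqrt n$. Add (A.4) and divide by $n$. $\square$

### A.6 Proof of Theorem 4.2

The quantity inside the absolute value in (4.9) equals $-2\int\{\hat\rho(z)-\mathbb E\rho(X^*,z)\}\,H(dz)$. It therefore suffices to bound
$$\mathcal E=\mathbb E\sup_z\Big|\frac1n\sum_i\hat k_i(z)-\mathbb E\,k(X^*,z)\Big|$$
by a suitable multiple of $\kappa=\kappa(k)$ for each product kernel, and to integrate over $t$. We claim that in all three cases
$$\mathcal E\le C\kappa\Big\{e^{-\lambda}+B\sqrt{(K+\log n)\log(nd)/n}+BK\eta\Big\}.$$
Let $T$ be the random set from the proof of Lemma A.1.

*Case (a).* With the true weights, Proposition 4.1 and Lemma 4.1 give
$$\big|\mathbb E\{\hat k_i(z)\mid X_i^*\}-k(X_i^*,z)\big|=\big|\mathbb E_T\big[\pi_T(X_i^*)\,b_{|T|}(v)\,\mathbb 1\{T\ne\emptyset\}\big]\big|\le3\kappa e^{-\lambda}.$$
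Lemma A.1 with trivial $\mathcal G$ bounds the fluctuation. The factors $\theta/r$ in (4.7) lie in $[0,1]$. Replacing $\theta$ by $\hat\theta$ thus changes $w_i(U)$ by at most $BK\sup|\hat\theta-\theta|/r$, and leaves $w_i(\emptyset)$ unchanged. This adds at most $\kappa BK\eta/r$ to $\mathcal E$.

*Case (b).* Apply Lemma A.1 with $\mathcal G=\sigma(\tilde g)$. If the patterns were drawn from $\tilde g$, the bias given $X_i^*=x$ would be at most $3\kappa e^{-\lambda}$, as above. Since $|1-\hat k_i|\le2B\kappa$, drawing them from $g$ changes it by at most $4B\kappa\,\mathrm{TV}\{g(x),\tilde g(x)\}$, uniformly in $z$.

*Case (c).* Apply Lemma A.1 with $\mathcal G=\sigma(O_1,\dots,O_n)$. By MCAR, the $X_i^*$ are i.i.d. given $\mathcal G$. After averaging over $X_i^*$, the law of $T$ is the same for every row. Hence
$$\Big|\frac1n\sum_i\mathbb E\{\hat k_i(z)\mid\mathcal G\}-\mathbb E\,k(X^*,z)\Big|\le\kappa\,\Delta(w). \tag{A.5}$$
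Put $J_0=\lceil2(K+\log n)/q\rceil$. We bound the two parts of the maximum in (4.8) separately.

If $|T|>J_0$, choose $T'\subset T$ of size $J_0$. Any weights satisfying (4.5) obey $|w_i(T\cap O_i)|\le B\,\mathbb 1\{|T'\cap O_i|\le K\}$. By the domination argument of Step 1, this indicator has mean at most $e^{K-qJ_0/2}\le1/n$.

If $1\le|T|\le J_0$, consider the true weights $w_i^v$. Under MCAR they depend only on $O_i$ and are feasible for (4.8). The variables $w_i^v(T\cap O_i)$ are i.i.d. and bounded by $B$, with mean at most $3e^{-\lambda}$ in absolute value.

There are at most $(d+1)^{J_0}$ sets of size at most $J_0$. Hoeffding's maximal inequality therefore gives
$$\mathbb E\Delta(w)\le\mathbb E\Delta(w^v)\le3e^{-\lambda}+CB\sqrt{J_0\log(2d)/n}.$$
This proves the claim. The bound for large $T$ holds for all feasible weights, so these sets may be left out of the program.

*Choice of $\lambda$.* If $\varepsilon>1$, then $B\le C$ and the theorem follows from $|1-\hat k_i|\le2B\kappa$. Otherwise $e^{-\lambda}\le\varepsilon^\gamma$, $\lambda\le3\log n$, $K\le C\log^2n$ and $B\le C\varepsilon^{\gamma-1}\log n$. The claim then gives (4.9). If $p<1/2$ and $\eta=0$, use $B=1$ and $K\le C\log n$ instead.

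Finally, apply Lemma A.1 to the complete data, with $O_i=[d]$ and $w_i(U)=\mathbb 1\{U=\emptyset\}$. It gives
$$\mathbb E\sup_z\Big|\int\rho(x,z)\,(P_n^*-P^*)(dx)\Big|\le CR\sqrt{\log n\,\log(nd)/n}.$$
The left side is also at most $R$. The statements for $P_n^*$ follow by the triangle inequality. $\square$

### A.7 Proof of Theorem 7.1

*Construction.* Put
$$\lambda=\frac{\log n}{2r},\qquad\beta=1-1/\lambda,\qquad N_0=\lceil(r+1)\lambda^2\rceil,\qquad N_1=\lceil(N_0+1)/q\rceil .$$
Then $e^{-r\lambda}=n^{-1/2}$ and $e^{-\lambda}=n^{-\gamma/2}$. The function
$$\Psi(s)=\exp\Big(-\lambda\,\frac{1+s}{1-s}\Big)=\sum_{N\ge0}c_Ns^N$$
is bounded by one in the unit disc, so $|c_N|\le1$. Let $\Psi_0(s)=\sum_{N\le N_0}c_N\beta^Ns^N$. For $|s|\le1$,
$$|\Psi_0(s)-\Psi(\beta s)|\le\lambda e^{-N_0/\lambda}\le n^{-1/2}. \tag{A.6}$$
Let $\nu$ be uniform on $\{0,\dots,N_1-1\}$ and let $\mu(N)=c_N\beta^N\mathbb 1\{N\le N_0\}/N_1$, so that $|\mu|\le\nu$.

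Write $|y|$ for the number of ones in a binary vector, and take $\mathcal X=\{\pm1\}\times\{y\in\{0,1\}^{d-1}:|y|<N_1\}$. Its diameter satisfies $R\le C\log n$. For $\sigma=\pm1$, define the law $P_\sigma$ of a row $(Y_0,Y)$ by
$$P_\sigma(Y_0=y_0,\ |Y|=N)=\{\nu(N)+\sigma y_0\,\mu(N)\}/2,$$
with the positions of the ones uniformly distributed.

*The two laws cannot be distinguished.* Let $\tilde\nu$ and $\tilde\mu$ be the images of $\nu$ and $\mu$ under the kernel $N\mapsto\mathrm{Bin}(N,q)$. The generating function of $\tilde\mu$ is $\Psi_0(p+q\zeta)/N_1$.

For $|\zeta|=1$ and $s=\beta(p+q\zeta)$, the point $1-s$ lies on a circle in the right half-plane, with real centre and rightmost point $1-\beta(p-q)\le2q+1/\lambda$. Therefore
$$\operatorname{Re}\frac{1+s}{1-s}=2\operatorname{Re}\frac1{1-s}-1\ge\frac2{2q+1/\lambda}-1\ge r-\frac1{2q^2\lambda}.$$
With (A.6), this gives $|\Psi_0(p+q\zeta)|\le Cn^{-1/2}$. By Parseval's identity and Cauchy–Schwarz,
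$$\sum_m\tilde\mu(m)^2\le\frac C{nN_1^2},\qquad\sum_m|\tilde\mu(m)|\le Cn^{-1/2}. \tag{A.7}$$
The measure $\tilde\mu$ is supported on $m\le N_0$. For these $m$, summing over the time of the $(m+1)$-st success gives
$$\tilde\nu(m)=\frac{\mathbb P\{\mathrm{Bin}(N_1,q)>m\}}{qN_1}\ge\frac1{2N_1},$$
because the binomial median is at least $\lfloor qN_1\rfloor\ge N_0+1$.

Reveal $Y_0$ in every row, which can only help. A sufficient statistic for a row then consists of $Y_0$ and the numbers of observed ones and observed zeros in $Y$. Given $|Y|=N$, these numbers are independent, with laws $\mathrm{Bin}(N,q)$ and $\mathrm{Bin}(d-1-N,q)$.

Adding one trial changes a binomial law in total variation by at most its largest point probability. Replacing the second law by $\mathrm{Bin}(d-1,q)$ in all rows therefore costs at most $CnN_1/\sqrt d=o(1)$. After this replacement the number of zeros carries no information. The remaining statistic has mass function $\{\tilde\nu(m)+\sigma y_0\tilde\mu(m)\}/2$. The squared Hellinger distance between its two versions is at most
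$$2\sum_m\tilde\mu(m)^2/\tilde\nu(m)\le C/(nN_1)=o(1/n).$$
The two laws of the observed table are thus at total variation distance $o(1)$. For large $n$, every rule satisfies
$$\max_\sigma\mathbb P_\sigma(\hat a\ne\sigma)\ge1/4. \tag{A.8}$$

*The two laws rank the tables differently.* Work under $P_\sigma$. Let $Y^\circ$ be $Y$ with its missing entries set to zero. Let $G$ be the law of $Y^\circ$, which does not depend on $\sigma$, and let $G_\sigma$ be the law of $(Y_0,Y^\circ)$. The rows of $\hat H_a$ are i.i.d. with law $H_a=qG_\sigma+p\,\delta_a\otimes G$. Expanding $D$ and using the symmetry in the first coordinate gives
$$D(H_-,P_\sigma)-D(H_+,P_\sigma)=2p\,\big\langle(\delta_{-1}-\delta_{+1})\otimes G,\ P_\sigma-qG_\sigma\big\rangle .$$

Put $F(y)=\sqrt{y+4}-\sqrt y\in(0,2]$, and let $Y'\sim G$ be independent of everything else. Then
$$\big\langle(\delta_{-1}-\delta_{+1})\otimes G,\ P_\sigma\big\rangle=\mathbb E\{Y_0F(\|Y-Y'\|^2)\}.$$
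Outside an event of probability at most $N_1^2/(d-1)$, the supports of $Y$ and $Y'$ are disjoint, and then $\|Y-Y'\|^2=|Y|+|Y'|$. So the last display equals $\sigma\Theta+O(N_1^2/d)$, where
$$\Theta=\sum_N\mu(N)\,\mathbb EF(N+|Y'|).$$
The same computation for $G_\sigma$ has $\tilde\mu$ in place of $\mu$, and gives $O(n^{-1/2})$ by (A.7).

By (2.2), $F(y)=\int e^{-ty}\,\Omega(dt)$, where $\Omega(dt)=(1-e^{-4t})t^{-3/2}dt/(2\sqrt\pi)$ has total mass $2$. Thus
$$\Theta=\frac1{N_1}\int\Psi_0(e^{-t})\,\mathbb Ee^{-t|Y'|}\,\Omega(dt).$$
By (A.6), we may replace $\Psi_0(e^{-t})$ by $\Psi(\beta e^{-t})$ at a cost of at most $2n^{-1/2}$. The new integrand is positive. For $t\ge\log\lambda$ and $\lambda\ge2$, we have $\Psi(\beta e^{-t})\ge e^{-\lambda-4}$. Moreover $\mathbb Ee^{-t|Y'|}\ge\nu(0)=1/N_1$ and $\Omega[\log\lambda,\infty)\ge c/\sqrt{\log\lambda}$. Since $\gamma<1$ and $N_1\le C\log^2n$, for large $n$ and both signs,
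$$D(H_{-\sigma},P_\sigma)-D(H_\sigma,P_\sigma)\ge\frac{c\,n^{-\gamma/2}}{N_1^2\sqrt{\log\lambda}}-Cn^{-1/2}\ge\frac{c\,n^{-\gamma/2}}{(\log n)^5}. \tag{A.9}$$

*Passing to the completed tables.* Changing one row changes $D(\hat H_a,P_\sigma)$ by at most $4R/n$, and its mean differs from $D(H_a,P_\sigma)$ by at most $R/n$. The Efron–Stein inequality gives $\mathbb E|D(\hat H_a,P_\sigma)-D(H_a,P_\sigma)|\le CR/\sqrt n$. By (A.8) and (A.9), the expected regret under one of the two laws is at least
$$c\,n^{-\gamma/2}(\log n)^{-5}-CR\,n^{-1/2}.$$
Since $\gamma<1$ and $R\le C\log n$, the theorem follows. $\square$
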